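# From Slow Modes to Global Sections: A Rank-Free Cheeger Inequality for Sheaf Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resistance of a Sheaf Neural Network to oversmoothing is usually measured by the harmonic space of its sheaf. An arbitrarily small perturbation can destroy this space, and what a network of finite depth retains is determined by the small eigenvalues of the Laplacian. We study when small eigenvalues come from the global sections of a nearby sheaf, a question raised by Hansen and Ghrist. For every sheaf with isometric restriction maps and every $k$, we construct exactly $k$ partial sections, orthogonal at each node, with frustration at most $C\sqrt{\lambda_k\log(2k)}$. They become global sections after a correspondingly small change of the restriction maps. The constant $C$ is absolute, so the bound depends neither on the rank of the sheaf nor on a spectral gap of the graph. The factor $\sqrt{\log k}$ is optimal. For general restriction maps no such inequality holds: there are rank-two sheaves with invertible maps and arbitrarily many arbitrarily small eigenvalues that stay a fixed distance from every sheaf with four independent global sections.

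## 1 Introduction

Repeated message passing damps every component of a signal except those of low Dirichlet energy. On a well-connected graph only the constants remain, and this loss of information is called oversmoothing. Sheaf Neural Networks [4, 11] replace the graph Laplacian by a sheaf Laplacian, whose kernel $H^0(\mathcal F)$ can contain signals that distinguish nodes. Dong, Peng, Li, Feng and Xia [6] compare architectures through this kernel, using the index of the coboundary and the holonomy of the sheaf.

The kernel describes infinite depth only. At depth $T$, every eigenvector with eigenvalue below $1/T$ survives, whether or not it is a global section. A cohomological theory of oversmoothing therefore has to answer the following question:

*If a sheaf has $k$ small eigenvalues, is it close to a sheaf with $k$ independent global sections?*

This is the higher-order form of the *structural Cheeger inequality* that Hansen and Ghrist asked for [12, §§7.2, 9.2].

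**Our approach.** For the constant sheaf of rank one, the answer is the higher-order Cheeger inequality, which produces $k$ disjoint sets of small conductance. In higher rank many slow modes can occupy the same nodes, so we replace disjointness by orthogonality within each stalk. The main difficulty is that the eigenvectors may be linearly dependent at every node, even where the graph has no sparse cut. We handle this by reflecting the local dependencies into small random blocks of coordinates and switching off only those blocks.

**Contributions.**

1. **An optimal, rank-free inequality.** Theorem 2 answers the question for all isometric sheaves, with no loss in the number of sections.
2. **A criterion at finite depth.** Corollary 3 bounds the number of surviving modes above and below by a robust harmonic dimension.
3. **An obstruction for general sheaves.** Theorem 7 shows that the answer is negative for invertible $2\times2$ restriction maps, even under a very permissive notion of closeness.

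## 2 Related Work

**Oversmoothing and sheaf cohomology.** Bodnar et al. [4] relate the separating power of sheaf diffusion to its harmonic space. Later analyses study that space through index theory [6] and quiver representations [7]. Our results concern approximate sections.

**Higher-order Cheeger inequalities.** Lee, Oveis Gharan and Trevisan [16] found $k$ disjoint sets of conductance $O(k^2\sqrt{\lambda_k})$. They, and Louis et al. [19], obtained $O(\sqrt{\lambda_k\log k})$ for a constant fraction of $k$ sets. Li [17] recently proved the latter bound for exactly $k$ sets. Li's theorem is the case of Theorem 2 for the constant sheaf of rank one. Our proof does not use it. Radial normalisation followed by a random partition comes from [16], and shrinking the number of missing sets over $O(\log k)$ rounds is discussed in [17].

**Connection Laplacians and sheaves.** Bandeira, Singer and Spielman [2] proved the case $k=1$ for $O(d)$-connections. They also round $d$ eigenvectors to a full frame by polar decomposition, with a bound involving $d$ and the spectral gap of the graph. Guadagnuolo et al. [8] extend those inequalities to anisotropic connections. The multi-way constants of [15, 18] use disjoint supports. Hansen [10] showed that a Cheeger inequality based on cuts fails for matrix-weighted graphs, whereas Theorem 7 allows arbitrary changes of the restriction maps.

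## 3 A Framework for Approximate Sections

**Preliminaries.** The graph $G=(V,E)$ is finite and has no loops. Parallel edges are allowed. Stalks are finite-dimensional real inner product spaces. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 3.1 Sheaves and their spectra

**Definition 1 (Energy and spectrum).** Let $\mathcal F$ have restriction maps $\mathcal F_{v\to e}$. For a $0$-cochain $x$, put
$$
\mathcal E(x)=\sum_{e=uv}\|\mathcal F_{v\to e}x_v-\mathcal F_{u\to e}x_u\|^2,
\qquad
\|x\|^2=\sum_e\sum_{v\in e}\|\mathcal F_{v\to e}x_v\|^2 .
$$
We assume that the second form is positive definite. The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $\mathcal E$ relative to it are those of the normalised sheaf Laplacian. We write $\bar\lambda_k=\frac1k\sum_{i\le k}\lambda_i$ and $H^0(\mathcal F)=\{x:\mathcal E(x)=0\}$. Throughout, $k$ is at most the dimension of the cochain space.

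**Definition 2 (Isometric sheaf).** The sheaf is *isometric* if $\mathcal F_{v\to e}=\sqrt{w_e}\,O_{ve}$, where $w_e>0$ and $O_{ve}$ is a linear isometric embedding.

For such sheaves we use the following notation.

- The degree of $v$ is $\mu_v=\sum_{e\ni v}w_e$, and $\operatorname{vol}S=\sum_{v\in S}\mu_v$. The $\mu$-weighted average over $S$ is $\mathbb E_S$.
- The weight of the edges between $A$ and $B$ is $w(A,B)$, and $\partial S=w(S,S^c)$.
- For $e=uv$, we put $\nabla_ex=O_{ve}x_v-O_{ue}x_u$.
- We put $\mathcal E_S(x)=\sum_{e\subseteq S}w_e\|\nabla_ex\|^2$ and $\|x\|_S^2=\sum_{v\in S}\mu_v\|x_v\|^2$.

These quantities extend to tuples of cochains through the Frobenius norm. For a real function $g$, $\mathcal E_S(g)$ is the ordinary graph energy inside $S$.

### 3.2 Partial frames and structural distance

**Definition 3 (Partial frame).** A *partial section* of an isometric sheaf is a nonzero cochain with $\|x_v\|\in\{0,1\}$ for all $v$. Its *frustration* is $\eta(x)=\mathcal E(x)/\|x\|^2$. A *partial $k$-frame* consists of $k$ partial sections that are pairwise orthogonal in every stalk. Its frustration is the largest frustration of a member. The least frustration of a partial $k$-frame is denoted $\rho_k(\mathcal F)$.

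For the constant sheaf of rank one, $\rho_k$ is the $k$-way expansion of [16]. For $k=1$ it is the partial frustration constant of [2].

**Definition 4 (Structural distance).** For any sheaf, let
$$
h_k(\mathcal F)=\inf\ \frac1k\sum_{i=1}^k\sum_e\sum_{v\in e}\|(\mathcal F_{v\to e}-\mathcal F'_{v\to e})x_i(v)\|^2 .
$$
The infimum runs over all sheaves $\mathcal F'$ with the same stalks, and all $x_1,\dots,x_k\in H^0(\mathcal F')$ that are orthonormal for the norm of $\mathcal F$.

This distance is deliberately permissive. It allows edges to be cut, and it charges a change only to the extent that the sections see it.

**Proposition 1 (Partial frames are global sections of a nearby sheaf; proof in Appendix B.1).** *Every sheaf satisfies $h_k\ge\bar\lambda_k/2$. If $x_1,\dots,x_k$ is a partial frame of frustration $\eta$ in an isometric sheaf, then there is a sheaf $\mathcal F'$ with $x_1,\dots,x_k\in H^0(\mathcal F')$ and*
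$$
\sum_e\sum_{v\in e}\|\mathcal F_{v\to e}-\mathcal F'_{v\to e}\|_F^2\le\eta\sum_i\operatorname{vol}(\operatorname{supp}x_i).
$$
*Moreover, $h_k\le\rho_k$ for isometric sheaves.*

The displayed bound balances the size of the perturbation against the supports of the new sections, as proposed in [12].

## 4 A Cheeger-Type Analysis of Oversmoothing

### 4.1 From small eigenvalues to sections

**Theorem 2 (Rank-free higher-order Cheeger inequality).** *There is an absolute constant $C$ such that every isometric sheaf and every $k$ satisfy*
$$
\bar\lambda_k\ \le\ \rho_k(\mathcal F)\ \le\ C\sqrt{\lambda_k\log(2k)} .
$$
*In particular, $\bar\lambda_k/2\le h_k(\mathcal F)\le C\sqrt{\lambda_k\log(2k)}$.*

**Remark 1 (Sharpness).** Noisy hypercubes show that $\sqrt{\log k}$ is necessary [16, §4.4]. The two spectral quantities also cannot be replaced by one another.

- For the constant sheaf on $k-1$ disjoint edges, $\bar\lambda_k=2/k$ and $\rho_k=1$.
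- On a triangle with all transports $\operatorname{diag}(1,\dots,1,-1)\in O(d)$, we have $\lambda_d=1/2$. A constant orthonormal basis whose vectors have last coordinate $\pm d^{-1/2}$ gives $\rho_d\le2/d$.

Let $N(T)$ be the number of eigenvalues at most $1/T$. It is the largest dimension of a space of inputs that all keep a fraction $1/e$ of their norm after diffusion for time $T$. Define the *robust harmonic dimension* $b(\eta)=\max\{k:\rho_k\le\eta\}$, with $\max\emptyset=0$.

**Corollary 3 (Capacity at finite depth).** *For every isometric sheaf, $T>0$ and $0<\alpha<1$,*
$$
(1-\alpha)\,b(\alpha/T)\ \le\ N(T)\ \le\ b\Big(C\sqrt{\log(2+N(T))/T}\Big).
$$

*Proof.* The upper bound is Theorem 2 with $k=N(T)$. If $k=b(\alpha/T)\ge1$, then $\bar\lambda_k\le\alpha/T$, so at most $\alpha k$ of the first $k$ eigenvalues exceed $1/T$. ∎

Keeping exactly $k$ sections matters for comparisons such as those of [6], where a sheaf may exceed its baseline by a single dimension.

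### 4.2 Three ingredients

The first ingredient concerns only the weighted graph. Its right-hand side contains the energy of the whole set $S_0$, which is what allows a bound without logarithms.

**Proposition 4 (Decomposition; proof in Appendix C.1).** *For every $S_0\subseteq V$ and $\phi>0$, one can partition $S_0$ by cutting edges of total weight at most $C_1\phi\operatorname{vol}S_0$, with $C_1$ absolute, so that every piece $S$ satisfies*
$$
\min_{a\in\mathbb R}\sum_{u\in S}\mu_u(g_u-a)^2\le\phi^{-2}\mathcal E_{S_0}(g)
\qquad\text{for all }g:S_0\to\mathbb R. \tag{1}
$$

The second ingredient removes the dependence on the rank. Write $|Y|=(Y^\top Y)^{1/2}$.

**Proposition 5 (Frame rounding; proof in Appendix C.2).** *There is an absolute $\delta_0>0$ with the following property. Let $S\ne\emptyset$ and $\phi>0$ satisfy $\partial S\le\phi\operatorname{vol}S$. Let $Y_u:\mathbb R^s\to\mathcal F(u)$, $u\in S$, be linear maps such that, for every unit vector $y\in\mathbb R^s$,*

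1. $\mathcal E_S(Yy)\le\phi^2\operatorname{vol}S$;
2. $\mathbb E_S(\|Y_uy\|-1)^2\le\delta_0$;
3. $\mathbb E_S\big\||Y_u|-I\big\|_F^2\le\delta_0s$.

*Then $S$ supports a partial $s$-frame of frustration at most $C\phi$.*

These hypotheses allow $Y_u$ to have a kernel at every node.

The third ingredient combines the first two. The form
$$
\mathcal A_U(x)=\|x\|_U^2+\phi^{-1}\sum_{u\in U}w(u,U^c)\|x_u\|^2
$$
measures how much of $x$ lies on $U$ or on its boundary. It is subadditive in $U$.

**Proposition 6 (One round; proof in Appendix C.3).** *There are absolute constants $\varepsilon,K,C_*>0$ with the following property. Let $\lambda>0$ and $C_*\lambda\log(2k)\le\phi^2\le1$. Let $U\subseteq V$, and let $\mathcal H$ be a space of cochains of dimension $1\le r\le k$ on which*
$$
\mathcal E(x)\le\lambda\|x\|^2,\qquad \mathcal A_U(x)\le\varepsilon\|x\|^2 .
$$
*Then some $U'\subseteq U^c$ supports a partial $n$-frame of frustration at most $C\phi$, with $n\ge r/4$. Moreover, $\mathcal A_{U'}\le K\phi^{-2}\mathcal E$ on a subspace of codimension at most $n$ in the space of all cochains.*

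*Proof of Theorem 2.* The members of a partial frame are orthogonal cochains. Ky Fan's minimum principle therefore gives $\sum_{i\le k}\lambda_i\le k\rho_k$.

For the upper bound, fix $\lambda>\lambda_k$ and put
$$
\phi^2=\max(C_*,4K/\varepsilon)\,\lambda\log(2k).
$$
Sections supported at one node give $\rho_k\le1$, so we may assume $\phi\le1$.

Start with $U=\emptyset$ and the span $\mathcal H$ of the first $k$ eigenvectors. In each round, apply Proposition 6 and add $U'$ to $U$. Intersect $\mathcal H$ with the subspace that the proposition provides, and shrink it further until its dimension equals the number of sections still missing.

That number falls by at least a quarter in each round, so at most $4\log(2k)$ rounds are needed. After $j\le4\log(2k)$ rounds, every $x\in\mathcal H$ satisfies
$$
\mathcal A_U(x)\le jK\phi^{-2}\lambda\|x\|^2\le\varepsilon\|x\|^2 .
$$
Thus the hypotheses of Proposition 6 hold throughout. Sections from different rounds have disjoint supports, so together they form a partial frame with at least $k$ members. Let $\lambda\downarrow\lambda_k$. The bounds on $h_k$ follow from Proposition 1. ∎

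### 4.3 Case Study: bundle and SPD sheaves

The BundleSheaf of [4] is isometric. In logarithmic coordinates so is the SPDSheaf of [21], because $S\mapsto MSM^\top$ preserves the Frobenius norm for $M\in O(n)$. The tangent complex of the GyroSheaf of [6] at the origin is that same linear sheaf. Corollary 3 applies to all three with constants independent of the rank, which is $120$ for the last two in the experiments of [6].

## 5 General Restriction Maps

For general maps, sections need not have constant norm, but the structural distance $h_k$ still makes sense. It is not controlled by the spectrum.

**Theorem 7 (No structural Cheeger inequality in general; proof in Appendix D).** *There is an absolute $c>0$ such that, for every $m\ge4$ and $\epsilon>0$, some sheaf with all stalks $\mathbb R^2$ and invertible restriction maps satisfies*
$$
\lambda_m\le\epsilon
\qquad\text{and}\qquad
h_k\ge c\quad\text{for every }k\ge4 .
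$$

Hence no bound $h_k\le f_k(\lambda_m)$ with $f_k(t)\to0$ as $t\to0$ holds for $k\ge4$, however large $m$ is compared with $k$. The nodes of the example are lines of a discretised projective space, and its edges are pairs of lines that nearly meet. Global sections of a nearby sheaf would make almost all of these incidences exact, which a finite configuration cannot do.

**Remark 2.** The example has parallel edges. Merging them, with the direct sum as edge stalk, gives a simple graph with the same $\lambda_m$ and $h_k$.

## 6 Conclusion

For isometric sheaves, the number of modes that survive at finite depth is accounted for by global sections of a nearby sheaf, with an optimal loss in $k$ and none in the rank. For general sheaves, arbitrarily many modes can survive arbitrarily long although no nearby sheaf has four independent sections.

## A Limitations

The results concern a fixed linear sheaf and do not describe training. The constants are large, and we make no claim about running time. The nearby sheaf of Proposition 1 need not be isometric, since it cuts edges. In Theorem 7 the condition numbers of the restriction maps grow as $\epsilon\to0$. We do not determine the best inequality for maps of bounded condition number.

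## B Details in Section 3 and Standard Tools

### B.1 Proof of Proposition 1

Let $x\in H^0(\mathcal F')$. The discrepancy of $x$ on $e=uv$ equals $(\mathcal F_{v\to e}-\mathcal F'_{v\to e})x_v-(\mathcal F_{u\to e}-\mathcal F'_{u\to e})x_u$. So $\mathcal E(x)$ is at most twice the cost of $x$ in Definition 4, and Ky Fan's principle gives $\bar\lambda_k\le2h_k$.

Now take a partial frame. The nonzero vectors $x_i(v)$ are orthonormal, so we may prescribe $\mathcal F'_{v\to e}$ on each of them. If $x_i$ is nonzero at both ends of $e$, send both values to the average of their images under $\mathcal F$. If it is nonzero at only one end, send that value to $0$. Leave $\mathcal F_{v\to e}$ unchanged on the orthogonal complement of these vectors.

Each $x_i$ is now a global section, and the squared changes made for it sum to at most $\mathcal E(x_i)\le\eta\operatorname{vol}(\operatorname{supp}x_i)$. Both remaining claims follow. ∎

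### B.2 Matrix and probabilistic estimates

For a singular value decomposition $A=\sum\sigma_ip_iq_i^\top$, let $\operatorname{pol}_\tau A=\sum_{\sigma_i>\tau}p_iq_i^\top$, and let $\operatorname{pol}=\operatorname{pol}_0$. The random threshold in part (d) below is a device of Connes [5].

**Lemma 8.** *Let $A,B$ be matrices of the same size.*

- (a) *If they are symmetric and $f$ is $1$-Lipschitz, then $\|f(A)-f(B)\|_F\le\|A-B\|_F$.*
- (b) $\||A|-|B|\|_F\le\sqrt2\|A-B\|_F$.
- (c) *If all their nonzero singular values are at least $\sigma$, then $\|\operatorname{pol}A-\operatorname{pol}B\|_F\le\|A-B\|_F/\sigma$.*
- (d) *If they have $s$ columns and $\tau$ is uniform on $[\frac18,\frac14]$, then $\mathbb E\|\operatorname{pol}_\tau A-\operatorname{pol}_\tau B\|_F^2\le C\sqrt s\,\|A-B\|_F$.*

*Proof.* For symmetric matrices with orthonormal eigenpairs $(a_i,p_i)$ and $(b_j,q_j)$,
$$
\|f(A)-f(B)\|_F^2=\sum_{i,j}(f(a_i)-f(b_j))^2\langle p_i,q_j\rangle^2 .
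$$
This gives (a). For the other parts, apply this identity to the dilations $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. For (b) take $f(t)=|t|$. For (c) take $t/\sigma$ clipped to $[-1,1]$.

For (d) take $f_\tau(t)=\operatorname{sign}(t)\mathbf 1_{|t|>\tau}$, which satisfies $\mathbb E(f_\tau(a)-f_\tau(b))^2\le16|a-b|$. The pairs with $(a_i,b_j)\ne(0,0)$ have total weight $\sum\langle p_i,q_j\rangle^2\le4s$. Cauchy–Schwarz finishes the proof. ∎

For an isometric embedding $O$ we have $|OA|=|A|$ and $\operatorname{pol}_\tau(OA)=O\operatorname{pol}_\tau A$. Lemma 8 therefore applies across an edge, with $\|\nabla_eY\|_F$ on the right.

**Lemma 9.** *Let $T$ be a uniformly random orthogonal projection of rank $m$ in $\mathbb R^s$, and let $p\ge1$ be an integer.*

- (a) *If $p\le m$ and $M$ is fixed, the $L^p$ norm of $\|TM\|_F^2$ is at most $(3m/s)\|M\|_F^2$.*
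- (b) *If $16p\le m$ and $\sigma$ is the least singular value of $T$ on a fixed nonzero subspace of dimension at most $m/2$, the $L^p$ norm of $\sigma^{-2}$ is at most $Cs/m$.*

*Proof.* For a unit vector $y$ we have $\mathbb E\|Ty\|^{2p}=\prod_{i=0}^{p-1}\frac{m+2i}{s+2i}$. Minkowski's inequality over the columns of $M$ gives (a).

For (b), enlarge the subspace to dimension $b=\lfloor m/2\rfloor$. By rotation invariance, we may let $T$ project on the first $m$ coordinates and let the subspace be the range of an $s\times b$ standard Gaussian matrix $\Gamma$. Then $\sigma\ge\sigma_{\min}(\Gamma')/\|\Gamma\|_{\rm op}$, where $\Gamma'$ consists of the first $m$ rows. By [9, Proposition A.3],
$$
\mathbb P\big(\sigma_{\min}(\Gamma')\le t\big)\le\Big(\frac{e\sqrt m\,t}{m-b+1}\Big)^{m-b+1}.
$$
So $\sigma_{\min}(\Gamma')^{-2}$ has $L^{2p}$ norm at most $C/m$. By Gaussian concentration, $\|\Gamma\|_{\rm op}^2$ has $L^{2p}$ norm at most $Cs$. Apply Hölder's inequality. ∎

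**Lemma 10.** *For $\sigma>0$, every finite subset of a Euclidean space has a random partition in which two points at distance $t$ are separated with probability at most $t/\sigma$, and lie in the same cell with probability at most $e^{-t^2/8\sigma^2}$.*

*Proof.* We use correlated sampling [14]. Let $p_z$ be the density of $N(z,\sigma^2I)$. Draw independent uniform samples from the union of the regions under these densities, and label $z$ by the first sample under $p_z$. Two points receive the same label with probability $\int\min(p_z,p_{z'})/\int\max(p_z,p_{z'})$. This is at least $1-\|p_z-p_{z'}\|_1\ge1-t/\sigma$, and at most $\int\sqrt{p_zp_{z'}}=e^{-t^2/8\sigma^2}$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4 (Decomposition)

We cut recursively. A decomposition without logarithmic loss for effective resistance appears in [1], and the truncation in Step 3 is due to Maz'ya [20].

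Put $\psi=4\phi$. For disjoint nonempty $A,B\subseteq S_0$, let $\operatorname{cap}(A,B)$ be the minimum of $\mathcal E_{S_0}(g)$ over $g:S_0\to[0,1]$ with $g=1$ on $A$ and $g=0$ on $B$. Call the pair *sparse* if
$$
\operatorname{cap}(A,B)\le\psi^2\min(\operatorname{vol}A,\operatorname{vol}B).
$$

*Step 1: One cut.* Start with the single piece $S_0$. If a piece $S$ contains a sparse pair, choose one of **least capacity** $\kappa$, with minimiser $g$. Exchanging $A$ and $B$ if necessary, assume that $S\cap\{g>1/2\}$ has at most half the volume of $S$.

Put $f=(2g-1)_+$ and $v(t)=\operatorname{vol}(S\cap\{f\ge t\})$. Let $t\in(0,1]$ maximise $t^4v(t)$. Then
$$
v(t/2)\le16v(t),\qquad t^4v(t)\ge\operatorname{vol}A\ge\kappa/\psi^2 .
$$
By the coarea formula and Cauchy–Schwarz, some set $A'=S\cap\{f\ge t'\}$ with $t'\in[t/2,t]$ satisfies
$$
w(A',S\setminus A')\le\frac2t\sqrt{4\kappa\,v(t/2)}
\le16\psi\Big(\frac{\kappa}{\psi^2\operatorname{vol}A'}\Big)^{1/4}\operatorname{vol}A' .
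$$
Here $A\subseteq A'$ and $\operatorname{vol}A'\le\frac12\operatorname{vol}S$. Split $S$ into $A'$ and $S\setminus A'$, and repeat until no piece contains a sparse pair.

*Step 2: Total cost.* Charge each cut to the nodes of $A'$ in proportion to degree. Consider the successive charges to one node. The capacities $\kappa$ do not decrease, because a sparse pair in a later piece is also a sparse pair in an earlier one. The volumes of $A'$ at least halve. So the ratios $\kappa/(\psi^2\operatorname{vol}A')$ at least double, and they never exceed $1$. The total charge per unit of degree is at most $16\psi\sum_{j\ge0}2^{-j/4}$.

*Step 3: The inequality.* Let $S$ be a final piece, let $g$ have $\mu$-median $0$ on $S$, and let $f=g_+$. For $j\in\mathbb Z$ put $f_j=\min((f-2^j)_+,2^j)$. The set $S\cap\{f=0\}$ has at least half the volume of $S$, and $S$ contains no sparse pair. Hence
$$
\psi^24^j\operatorname{vol}(S\cap\{f\ge2^{j+1}\})\le\mathcal E_{S_0}(f_j).
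$$
Since $\sum_j\mathcal E_{S_0}(f_j)\le\mathcal E_{S_0}(f)$, summing gives $\sum_S\mu_uf_u^2\le16\psi^{-2}\mathcal E_{S_0}(f)$. Adding the same bound for $g_-$ proves (1). ∎

### C.2 Proof of Proposition 5 (Frame rounding)

Scale the weights so that $\operatorname{vol}S=1$. Edge sums run over edges inside $S$, and $\partial_SA=w(A,S\setminus A)$. Hypothesis 1 and Cauchy–Schwarz give
$$
\sum_ew_e\|\nabla_eY\|_F\le\phi\sqrt s. \tag{2}
$$

*Step 1: Partial isometries and their defects.* By Lemma 8(d) and (2), we can fix $\tau\in[\frac18,\frac14]$ such that $\Phi_u=\operatorname{pol}_\tau Y_u$ satisfies
$$
\sum_ew_e\|\nabla_e\Phi\|_F^2\le Cs\phi. \tag{3}
$$
Let $P_u=I-\Phi_u^\top\Phi_u$ be the projection on $\ker\Phi_u$. On an edge $e=uv$ we have $\|P_u-P_v\|_F\le2\|\nabla_e\Phi\|_F$.

Define the *defect* $D_u=(D_u^+,D_u^-)$ by
$$
D_u^+=(|Y_u|-\tfrac32I)_+,\qquad D_u^-=(\tfrac12I-|Y_u|)_+ ,
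$$
and give pairs of matrices the Frobenius norm. Lemma 8(a,b), hypothesis 3 and $\tau\le\frac14$ give, respectively,
$$
\|D_u-D_v\|\le2\|\nabla_eY\|_F,\qquad
\mathbb E_S\|D_u\|^2\le\delta_0s,\qquad
\operatorname{rank}P_u\le16\|D_u\|^2. \tag{4}
$$
Call $A\subseteq S$ *cheap* if $\operatorname{vol}A\le\frac14$ and $\partial_SA\le z_0\phi$. The absolute constant $z_0\ge8$ is chosen in Step 3.

*Step 2: Nodes with similar defects lie in one cheap set.* Let $r>0$ and $\|D_{u_0}\|\ge r/2$. We claim that the ball $\{u:\|D_u-D_{u_0}\|\le r/30\}$ lies in a set $A$ with $\operatorname{vol}A\le64\delta_0$ and $\partial_SA\le8\phi$. This set is cheap once $\delta_0\le1/256$.

Let $M$ be whichever of $D_{u_0}^\pm$ has the larger norm, and put $a=\|M\|_F\ge r/3$. Let $u$ be in the ball, so that $\|D_u-D_{u_0}\|\le a/10$.

Suppose $M=D_{u_0}^+$. Its projection on the range of $D_u^+$ has norm at least $0.9a$, and $|Y_u|\ge\frac32$ on that range. Hence $\|Y_uM\|_F\ge1.35a$.

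Suppose $M=D_{u_0}^-$. Write $|Y_u|=H+D_u^+$, where $\|H\|_{\rm op}\le\frac32$ and $H\le\frac12$ on the range of $D_u^-$. Since $D_{u_0}^+M=0$ and $\|M\|_{\rm op}\le\frac12$,
$$
\begin{aligned}
\|Y_uM\|_F&\le\|HD_u^-\|_F+\|H(M-D_u^-)\|_F+\|(D_u^+-D_{u_0}^+)M\|_F\\
&\le0.55a+0.15a+0.05a .
\end{aligned}
$$

In both cases the function $g(u)=\big|\|Y_uM\|_F/a-1\big|$ is at least $\frac14$ on the ball. Hypotheses 1 and 2, applied to the columns of $M$, give $\mathcal E_S(g)\le\phi^2$ and $\mathbb E_Sg^2\le\delta_0$. By coarea, some $A=\{g>t\}$ with $t\in[\frac18,\frac14)$ has the claimed properties.

*Step 3: Covering a shell.* We claim that for $0<r\le\sqrt s$, the shell $\{u:r\le\|D_u\|<2r\}$ is covered by at most $C(\sqrt s/r)^{3/2}$ cheap sets.

By (2), (4) and coarea, the shell lies in a set $S_r\subseteq\{r/2\le\|D_u\|\le4r\}$ with $\partial_SS_r\le C\phi\sqrt s/r$. Put
$$
\nu(u)=\frac1r\sum_{e=uv}w_e\|D_u-D_v\|,
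$$
so that $\nu(S)\le4\phi\sqrt s/r$. For $W\subseteq S_r$ and a constant $L$ chosen below, define a measure on $W$ by
$$
\zeta_W(u)=\phi^{-1}\big(w(u,S\setminus W)+L\nu(u)\big)+4z_0\mu_u .
$$
Let $z(W)$ be its total mass. Once $L$ and $z_0$ are fixed, $z(S_r)\le C\sqrt s/r$. So it suffices to cover each $W$ by at most $\max(1,z(W)^{3/2})$ cheap sets.

We use induction on $|W|$. If $z=z(W)\le z_0$, then $W$ itself is cheap. Assume $z>z_0$.

Suppose first that some ball of radius $r/30$ centred in $W$ has $\zeta_W$-mass at least $z/2$. Take the cheap set $A$ from Step 2. Then $z(W\setminus A)\le z/2+8$, and $1+(z/2+8)^{3/2}\le z^{3/2}$ when $z_0$ is large.

Otherwise, at least half of the mass of $\zeta_W\otimes\zeta_W$ lies on pairs with $\|D_u-D_v\|>r/30$. Split the vectors $(D_u,r)$ by a uniformly random hyperplane through the origin. Since $\|D_u\|\le4r$, the probability of separating $u$ and $v$ lies between two absolute multiples of $\|D_u-D_v\|/r$. The parts $W_1,W_2$ therefore satisfy
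$$
\mathbb E\,\zeta_W(W_1)\zeta_W(W_2)\ge cz^2,\qquad
\mathbb E\,w(W_1,W_2)\le C\nu(W)\le C\phi z/L .
$$
Put $\alpha_i=\zeta_W(W_i)/z$. By Markov's inequality, some outcome has $\alpha_1,\alpha_2\ge c_0$ and $w(W_1,W_2)\le C_0\phi z/L$, where $c_0,C_0$ do not depend on $L$ or $z_0$. Then
$$
c_0z\le z(W_i)\le(\alpha_i+C_0/L)z .
$$
Choose $L$ so large that $\sum_i(\alpha_i+C_0/L)^{3/2}\le1$ whenever $\alpha_1+\alpha_2=1$ and $\alpha_i\ge c_0$. Choose $z_0\ge1/c_0$. The covers of $W_1$ and $W_2$ then have at most $z^{3/2}$ sets in total, which completes the induction.

*Step 4: A block of coordinates for each cheap set.* Let $\theta\le1$ be a small absolute constant and let $q=\lceil\log(2s)\rceil$. Apply Step 3 to every power of two $r\in[\frac14,\theta\sqrt s]$. List the resulting cheap sets as $A_1,\dots,A_n$, in order of decreasing scale $r_1\ge\dots\ge r_n$. Put $m_j=\lceil128r_j^2\rceil+32q$. Summing over the scales gives
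$$
\sum_{j=1}^nm_j\le C\big(\theta^{1/2}s+s^{3/4}q\big).
$$
The list is empty unless $s\ge1/(16\theta^2)$. We can therefore fix $\theta$ so that $\sum_jm_j\le s/2$ for every $s$. Put $m_0=s-\sum_{j\ge1}m_j$ and $A_0=\emptyset$.

By (2), (4) and coarea, some set $A_\infty=\{\|D_u\|>t\}$ with $t\in[\theta\sqrt s/2,\theta\sqrt s]$ has $\partial_SA_\infty\le C\phi$ and volume at most $4\delta_0/\theta^2$. Fix $\delta_0\le1/256$ so that this volume is at most $\frac14$.

For $u\in S\setminus A_\infty$, let $j(u)$ be the first index $j\ge1$ with $u\in A_j$, or $\infty$ if there is none. If $P_u\ne0$, then $\|D_u\|\ge\frac14$, so $u$ lies in one of the covered shells. By (4) and the order of the list,
$$
\operatorname{rank}P_u\le64r_{j(u)}^2\le m_{j(u)}/2\quad\text{if }j(u)<\infty,
\qquad P_u=0\quad\text{otherwise}. \tag{5}
$$
Choose a uniformly random orthogonal decomposition $\mathbb R^s=B_0\oplus\dots\oplus B_n$ with $\dim B_j=m_j$. Let $T_j$ be the projection on $B_j$.

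*Step 5: Reflecting the kernel into its block.* Let $u\in S\setminus A_\infty$. If $j(u)=\infty$, put $R_u=I$. Otherwise put
$$
J_u=\operatorname{pol}(T_{j(u)}P_u),\qquad R_u=I-2\Pi_u,
$$
where $\Pi_u$ is the projection on the range of $P_u+J_u$.

Almost surely $J_u$ maps $\ker\Phi_u$ isometrically into $B_{j(u)}$. The matrix $P_uJ_u=|T_{j(u)}P_u|$ is symmetric and positive semidefinite. It follows that $y-J_uy\perp y'+J_uy'$ for all $y,y'\in\ker\Phi_u$, and hence $R_uy=-J_uy$. Thus the symmetric orthogonal matrix $R_u$ sends $\ker\Phi_u$ into $B_{j(u)}$. Consequently,
$$
\Phi_uR_u\ \text{ is an isometry on }\bigoplus_{j:\,u\notin A_j}B_j. \tag{6}
$$

For an edge $e=uv$ inside $S\setminus A_\infty$, put $\Delta_e=\nabla_e(\Phi R)$. Then $\|\Delta_e\|_F\le\|\nabla_e\Phi\|_F+\|R_u-R_v\|_F$. We estimate the last term in two cases.

Suppose $j(u)=j(v)=j<\infty$. The nonzero singular values of $P_u+J_u$ and $P_v+J_v$ are at least $\sqrt2$. Two applications of Lemma 8(c) give
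$$
\|R_u-R_v\|_F\le4\|P_u-P_v\|_F+4\sigma^{-1}\|T_j(P_u-P_v)\|_F ,
$$
where $\sigma$ is the smaller of the least singular values of $T_j$ on the two kernels, ignoring a zero kernel. By (5), Lemma 9 with $p=2q$ and Hölder's inequality, the $L^q$ norm of $\|R_u-R_v\|_F^2$ is at most $C\|\nabla_e\Phi\|_F^2$.

Suppose $j=j(u)<j(v)$. Then $e$ leaves $A_j$, and both kernels have dimension at most $m_j$. So $\|R_u-R_v\|_F^2\le16m_j$. All such edges together contribute at most $16\sum_jm_j\,\partial_SA_j\le Cs\phi$.

Combining the two cases with (3), we obtain
$$
\sum_ew_e\,\big\|\,\|\Delta_e\|_F^2\,\big\|_{L^q}\le Cs\phi. \tag{7}
$$

*Step 6: Sharing the energy among the sections.* For $0\le j\le n$, let $S_j=S\setminus(A_\infty\cup A_j)$ and
$$
\Lambda_j=\sum_{e\subseteq S_j}w_e\|\Delta_eT_j\|_F^2 .
$$
For $e=uv\subseteq S_j$, the matrix $\Delta_e$ depends only on the blocks $B_{j(u)}$ and $B_{j(v)}$, and neither of them is $B_j$. Conditionally on them, $B_j$ is uniformly distributed in a space of dimension at least $s/2$. Lemma 9(a), Minkowski's inequality and (7) give $\|\Lambda_j\|_{L^q}\le Cm_j\phi$ for $j\ge1$. For $j=0$ this bound follows directly from (7), because $m_0\ge s/2$.

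Each $\Lambda_j$ exceeds three times this bound with probability at most $3^{-q}<1/s$, and there are at most $s$ blocks. Fix a decomposition for which none does.

Every quadratic form has an orthonormal basis in which its diagonal is constant. Choose such a basis of $B_j$ for the form $y\mapsto\sum_{e\subseteq S_j}w_e\|\Delta_ey\|^2$. For each basis vector $y$, define a cochain equal to $\Phi_uR_uy$ on $S_j$ and to $0$ elsewhere.

By (6), these $s$ cochains form a partial frame. Each has squared norm $\operatorname{vol}S_j\ge\frac12$ and energy at most
$$
\Lambda_j/m_j+\partial S+\partial_SA_\infty+\partial_SA_j\le C\phi .\qquad∎
$$

### C.3 Proof of Proposition 6 (One round)

Put $C_2=2+2C_1$, and fix $\varepsilon\le1/200$ with $20\varepsilon C_2\le\delta_0/8$. An orthonormal basis of $\mathcal H$ gives maps $X_u:\mathbb R^r\to\mathcal F(u)$ with
$$
\sum_u\mu_uX_u^\top X_u=I,\qquad\mathcal E(X)\le\lambda r .
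$$
On $V'=\{u\notin U:X_u\ne0\}$, put $t_u=\|X_u\|_F$, $\hat X_u=X_u/t_u$ and $Z_u=|\hat X_u|$. Call $\mu_ut_u^2$ the *mass* of $u$. The total mass of $V'$ lies between $(1-\varepsilon)r$ and $r$.

*Step 1: Cells.* Partition $V'$ by applying Lemma 10 to the points $Z_u$, with $\sigma^2=\varepsilon/(8\log(2k/\varepsilon))$. For a cell $\Omega$, let $m_\Omega$ be its mass and $Q$ the mass-weighted mean of $Z_u$ on it. Define
$$
\beta_\Omega=\mathbf 1_{m_\Omega\ge1}\sum_{u\in\Omega}\mu_ut_u^2\|Z_u-Q\|_F^2
+\frac1\phi\sum_{u\in\Omega}w(u,\Omega^c)t_u^2+\frac{\mathcal E_\Omega(X)}{\phi^2}.
$$
We bound the expected sum of each term over the cells.

For $m_\Omega\ge1$, the first term equals $\frac1{2m_\Omega}\sum_{u,v\in\Omega}\mu_ut_u^2\mu_vt_v^2\|Z_u-Z_v\|_F^2$, and $\|Z_u-Z_v\|_F^2\le2$. Pairs at squared distance at most $\varepsilon$ contribute at most $\varepsilon r/2$ in total. The other pairs contribute at most $r^2e^{-\varepsilon/8\sigma^2}\le\varepsilon r/2$ in expectation.

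For the second term, an edge inside $V'$ satisfies $t_u\|Z_u-Z_v\|_F\le2\||X_u|-|X_v|\|_F\le3\|\nabla_eX\|_F$. By Cauchy–Schwarz, these edges contribute at most $5r\sqrt\lambda/(\sigma\phi)$ in expectation. On an edge from $u\in V'$ to $v\notin V'$, use $t_u^2\le2\|X_v\|_F^2+2\|\nabla_eX\|_F^2$. These edges contribute at most $2\varepsilon r+2\lambda r/\phi$.

The third terms sum to at most $\lambda r/\phi^2$.

For $C_*$ large enough, we can thus fix a partition with $\sum\beta_\Omega\le4\varepsilon r$. Call a cell *good* if $\beta_\Omega\le10\varepsilon m_\Omega$. The good cells have total mass at least $r/2$. Steps 2–4 treat one good cell.

*Step 2: A set inside the cell.* Put $m^*=\max(1,m_\Omega)$. If $m_\Omega\ge1$, then $Q^2\preceq m_\Omega^{-1}\sum_\Omega\mu_ut_u^2Z_u^2\preceq I/m_\Omega$. Together with the variance bound, this gives
$$
Q^2\preceq I/m^*,\qquad\operatorname{tr}Q^2\ge1-10\varepsilon. \tag{8}
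$$

If $m_\Omega<1$, then $\beta_\Omega$ and $m_\Omega$ are sums over the columns of $X$. Replace $X$ by a column that is nonzero on $\Omega$ and still satisfies $\beta_\Omega\le10\varepsilon m_\Omega$. Remove its zeros from $\Omega$, which does not increase $\beta_\Omega$ because $\phi\le1$. Now $Z_u=Q=1$, so the variance vanishes and (8) holds with $m^*=1$.

In both cases, define for $S\subseteq\Omega$
$$
\pi(S)=\sum_{u\in S}\mu_u\|Z_u-Q\|_F^2+\phi^{-2}\mathcal E_S(\hat X).
$$
The level sets $\Omega_\tau=\{u\in\Omega:t_u^2>\tau\}$ satisfy $\int_0^\infty\operatorname{vol}\Omega_\tau\,d\tau=m_\Omega$. Since $\min(t_u,t_v)\|\nabla_e\hat X\|_F\le\|\nabla_eX\|_F$, they also satisfy $\int\pi(\Omega_\tau)\,d\tau\le10\varepsilon m_\Omega$. Finally,
$$
\int\partial\Omega_\tau\,d\tau\le10\varepsilon\phi\,m_\Omega+\sqrt{2m_\Omega\mathcal E_\Omega(X)}\le\phi\,m_\Omega/2 .
$$
So some nonempty level set $S_0$ has $\partial S_0/\phi+\pi(S_0)/(20\varepsilon)\le\operatorname{vol}S_0$.

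Apply Proposition 4 to $S_0$. The functional
$$
\Psi(S)=\frac{\partial S}{\phi}+\frac{\pi(S)}{20\varepsilon}-C_2\operatorname{vol}S
$$
has a negative sum over the pieces. Choose a piece on which it is negative, and let $S$ minimise $\Psi$ among the subsets of that piece. This is a form of trimming [22]. The set $S$ is nonempty, inherits (1), and satisfies
$$
\partial S\le C_2\phi\operatorname{vol}S,\qquad\pi(S)\le\tfrac18\delta_0\operatorname{vol}S .
$$
For $A\subseteq S$, the inequality $\Psi(S)\le\Psi(S\setminus A)$ gives $w(A,S^c)\le w(A,S\setminus A)+C_2\phi\operatorname{vol}A$. Integrating over the level sets of $\|x_u\|^2$, we obtain for every cochain $x$
$$
\sum_{u\in S}w(u,S^c)\|x_u\|^2\le\sqrt{2\mathcal E_S(x)}\,\|x\|_S+C_2\phi\|x\|_S^2. \tag{9}
$$

*Step 3: The set supports at least $m^*/2$ sections.* The quadratic form
$$
\Xi(y)=\mathbb E_S\|(Z_u-Q)y\|^2+\frac{\mathcal E_S(\hat Xy)}{\phi^2\operatorname{vol}S}
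$$
has trace at most $\delta_0/8$. By (8), the form $\frac12\delta_0Q^2-\Xi$ has trace at least $\delta_0/4$, and its eigenvalues are at most $\delta_0/(2m^*)$. Its positive eigenspace therefore has dimension $s_1\ge m^*/2$.

The map $Q$ is injective on this eigenspace. Choose a linear map $B$ from $\mathbb R^{s_1}$ onto the eigenspace such that $QB$ is an isometry, and put $Y_u=\hat X_uB$. Then
$$
\Xi(By)\le\tfrac12\delta_0\|y\|^2,\qquad|Y_u|=|Z_uB|,\qquad|QB|=I .
$$
Hypotheses 1 and 2 of Proposition 5 follow directly, and hypothesis 3 follows from Lemma 8(b). That proposition, with parameter $C_2\phi$, gives a partial $s_1$-frame in $S$ of frustration at most $C\phi$.

*Step 4: The set supports one section for each constraint.* Put $K_0=4/\delta_0$. Let $s_2$ be the number of positive eigenvalues of the form
$$
\|x\|_S^2-K_0\phi^{-2}\mathcal E_{S_0}(x)
$$
on the space of all cochains. The form is nonpositive on a subspace of codimension $s_2$. On that subspace, (9) gives
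$$
\mathcal A_S(x)\le K\phi^{-2}\mathcal E_{S_0}(x) \tag{10}
$$
with $K$ absolute.

If $s_2>0$, choose a basis $Y$ of the positive eigenspace with $\mathbb E_SY_u^\top Y_u=I$. Every unit vector $y$ then satisfies $\mathcal E_{S_0}(Yy)\le\phi^2\operatorname{vol}S/K_0$, which gives hypothesis 1.

Apply (1) to the function $g=\|Y_uy\|$. Since $\mathbb E_Sg^2=1$,
$$
\mathbb E_S(g-1)^2=2(1-\mathbb E_Sg)\le2\operatorname{Var}_Sg\le2/K_0 .
$$
Next apply (1) to the entries of $|Y_u|$ and use Lemma 8(b). The mean $\bar Y=\mathbb E_S|Y_u|$ satisfies $0\preceq\bar Y\preceq I$, so
$$
\mathbb E_S\big\||Y_u|-I\big\|_F^2=2\operatorname{tr}(I-\bar Y)\le2\operatorname{tr}(I-\bar Y^2)
=2\,\mathbb E_S\big\||Y_u|-\bar Y\big\|_F^2\le4s_2/K_0 .
$$
Thus hypotheses 2 and 3 hold, and $S$ also supports a partial $s_2$-frame of frustration at most $C\phi$.

*Step 5: Assembly.* In each good cell keep the larger of the two frames, and let $U'$ be the union of the sets $S$. The number of sections is $n=\sum\max(s_1,s_2)\ge r/4$. All the inequalities (10) hold together on a subspace of codimension at most $\sum s_2\le n$. The sets $S_0$ are disjoint, so summing them gives $\mathcal A_{U'}\le K\phi^{-2}\mathcal E$ on that subspace. ∎

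## D Proof of Theorem 7 (General Restriction Maps)

### D.1 The sheaf

Write $a(\theta)=(\cos\theta,\sin\theta)^\top$. A *flag* is a pair $(\xi,\theta)$, where $\xi$ is an $m\times2$ standard Gaussian matrix and $\theta$ is an independent uniform angle. Its *point* is $z=\xi a(\theta)$. Equivalently,
$$
\xi=z\,a(\theta)^\top+y\,a(\theta+\pi/2)^\top,
$$
where $z,y,\theta$ are independent and $z,y$ are standard Gaussian vectors. An *incident pair* $(\xi,\theta),(\xi',\theta')$ consists of two flags with the same point, conditionally independent given that point.

Fix a small $\gamma>0$. Partition $\mathbb R^{m\times2}$ into finitely many cells of positive measure such that $\mathbb E\|\xi-\mathbb E[\xi\mid\text{cell}]\|_F^2\le\gamma^2$. Partition the circle into equal arcs of length at most $\gamma$, and let $\bar\theta$ be the centre of the arc containing $\theta$. Let $A_\theta$ be the invertible matrix with rows $a(\bar\theta)^\top$ and $\gamma\,a(\bar\theta+\pi/2)^\top$.

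The nodes are the pairs (side, cell), with sides $i\in\mathbb Z/3$. Record the cells and arcs of an incident pair. For each $i$ and each record of probability $p>0$, add an edge from the cell of $\xi$ on side $i$ to the cell of $\xi'$ on side $i+1$. Its restriction maps are $\sqrt p\,A_\theta$ and $\sqrt p\,A_{\theta'}$.

A cochain is a triple of $\mathbb R^2$-valued functions $x_i(\xi)$ that are constant on cells. Its norm and energy are
$$
\|x\|^2=(1+\gamma^2)\sum_i\mathbb E\|x_i(\xi)\|^2,
\qquad
\mathcal E(x)=\sum_i\mathbb E\|A_\theta x_i(\xi)-A_{\theta'}x_{i+1}(\xi')\|^2 .
$$
Compare this with
$$
\mathcal E^\circ(x)=\sum_i\mathbb E\big(a(\theta)^\top x_i(\xi)-a(\theta')^\top x_{i+1}(\xi')\big)^2 .
$$
The triangle inequality gives $|\sqrt{\mathcal E(x)}-\sqrt{\mathcal E^\circ(x)}|\le4\gamma\|x\|$.

For $v\in\mathbb R^m$, the functions $x_i(\xi)=\xi^\top v$ have $\mathcal E^\circ=0$. Their cell averages form an $m$-dimensional space of cochains with Rayleigh quotient at most $C\gamma^2$. Hence $\lambda_m\le C\gamma^2$.

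### D.2 The lower bound

It remains to show that $h_k\ge c$ for all $k\ge4$ whenever $\gamma$ is below an absolute constant. Suppose not. Then there is a sequence of these sheaves with $\gamma\to0$, together with sheaves $\mathcal F'$ having $k\ge4$ orthonormal sections whose mean cost in Definition 4 tends to $0$. Both $m$ and $k$ may vary along the sequence.

Let $T_i(\xi)$ be the $k\times2$ matrix whose rows are the values of these sections on side $i$, divided by $\sqrt k$. Let $L_i(\xi)\subseteq\mathbb R^k$ be its column space, which has dimension at most two.

*Step 1: The sections are nearly linear.* This step is a Gaussian linearity test in the spirit of [3, 13]. Energy is at most twice the cost, so
$$
\mathbb E\|T_i(\xi)a(\theta)-T_{i+1}(\xi')a(\theta')\|^2=o(1).
$$
Put $f(z)=\mathbb E[T_1(\xi')a(\theta')\mid z]$. Conditional independence and Jensen's inequality give $\mathbb E\|T_0(\xi)a(\theta)-f(z)\|^2=o(1)$. The same bound follows for $T_1$ and $T_2$.

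The three vectors $a(\theta+2\pi j/3)$ sum to zero. So the points $z_j=\xi a(\theta+2\pi j/3)$ satisfy $\mathbb E\|\sum_jf(z_j)\|^2=o(1)$. These points have pairwise correlation $-\frac12$. In terms of the Hermite expansion $f=\sum_nf_n$,
$$
\mathbb E\Big\|\sum_jf(z_j)\Big\|^2=\sum_n\big(3+6(-\tfrac12)^n\big)\|f_n\|_{L^2}^2\ge\tfrac94\|f-f_1\|_{L^2}^2 .
$$
Write $f_1(z)=Bz$. Averaging over $\theta$, we obtain
$$
\mathbb E\|T_i(\xi)-B\xi\|_F^2=o(1). \tag{11}
$$

The map $v\mapsto(T_i^\top v)_i$ from $\mathbb R^k$ into $L^2$ is $((1+\gamma^2)k)^{-1/2}$ times an isometry. By (11), its Hilbert–Schmidt distance from the map $v\mapsto(\xi^\top B^\top v)_i$ is $o(1)$. Lemma 8(b) gives $\|\sqrt6\,|B^\top|-k^{-1/2}I\|_F=o(1)$. So eventually at least $\lceil4k/5\rceil\ge4$ singular values of $B$ exceed $1/(3\sqrt k)$.

The least singular value of a $\lceil4k/5\rceil\times4$ Gaussian matrix, divided by $\sqrt k$, is bounded away from zero in probability, uniformly in $k\ge4$. This follows from the law of large numbers for large $k$, and from almost sure full rank for each of the remaining values. Hence, for an $m\times4$ standard Gaussian matrix $\Gamma$,
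$$
\sigma_{\min}(B\Gamma)\ \text{ is bounded away from zero in probability.} \tag{12}
$$

*Step 2: Most incidences are exact.* On an edge, the two images of the sections under $\mathcal F'$ agree. The rows of their common value lie in $L_i(\xi)\cap L_{i+1}(\xi')$. If this intersection is zero, so is the common value, and the edge contributes at least $p\|T_i(\xi)a(\bar\theta)\|^2$ to the mean cost. By (11) and (12), this norm is bounded away from zero in probability. Therefore an incident pair satisfies
$$
\mathbb P\big(L_i(\xi)\cap L_{i+1}(\xi')\ne0\big)=1-o(1).
$$

*Step 3: A map on points.* Take three conditionally independent flags $(\xi_i,\theta_i)$ through a common point $z$, with auxiliary vectors $y_i$, and write $L_i=L_i(\xi_i)$. With probability $1-o(1)$, these spaces meet pairwise. By (11), and (12) with $\Gamma=(z,y_0,y_1,y_2)$, their sum also has dimension at least four with probability $1-o(1)$.

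On this event, $L_1+L_2$ has dimension three and meets $L_0$ in a one-dimensional subspace. That subspace contains both $L_0\cap L_1$ and $L_0\cap L_2$, so it equals $L_1\cap L_2$.

By Fubini's theorem, fix $y_1,\theta_1,y_2,\theta_2$ so that the event still has probability $1-o(1)$. Put $\ell(z)=L_1\cap L_2$ when this space is one-dimensional, and let $\ell(z)$ be a fixed one-dimensional subspace otherwise. Then $\ell$ is measurable, takes finitely many values, and satisfies
$$
\mathbb P\big(\ell(\xi a(\theta))\subseteq L_0(\xi)\big)=1-o(1). \tag{13}
$$

*Step 4: A zero–one law.* Define
$$
g(t)=\mathbb P\big(\ell(\xi a(\theta))=\ell(\xi a(\theta+t))\big).
$$
Expanding the indicators of the finitely many level sets of $\ell$ in Hermite polynomials gives $g(t)=\sum_nc_n\cos^nt$, with $c_n\ge0$ and $\sum c_n=1$. So $g$ is continuous and $g(0)=1$.

Now let $\xi,\xi'$ be **independent**, let $\theta$ be an independent uniform angle, and put $\xi''=(\xi+\xi')/\sqrt2$. Write $L,L',L''$ for the values of $L_0$ at these three matrices. For $j\in\{0,1\}$, let $\ell_j,\ell_j',\ell_j''$ be the values of $\ell$ at their points of angle $\theta+jt$. The following events hold together with probability $1-o(1)$, uniformly in $t$.

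- The spaces $L,L',L''$ intersect pairwise in zero, by (11) and (12).
- We have $\ell_j\subseteq L$, $\ell_j'\subseteq L'$ and $\ell_j''\subseteq L''$, by (13).
- We have $\dim(\ell_j+\ell_j'+\ell_j'')\le2$. Indeed, the three points have the joint law of the points of a single Gaussian matrix at angles $\vartheta$, $\vartheta+\pi/2$ and $\vartheta+\pi/4$, with $\vartheta$ uniform. So (13) applies.

On these events $\ell_j'\subseteq L'\cap(\ell_j+L'')$. The right-hand side has dimension at most one, because $L'\cap L''=0$. Thus
$$
\ell_j'=L'\cap(\ell_j+L''),
$$
and $\ell_0=\ell_1$ implies $\ell_0'=\ell_1'$.

The events $\{\ell_0=\ell_1\}$ and $\{\ell_0'=\ell_1'\}$ are independent, and each has probability $g(t)$. Therefore
$$
\sup_t\,g(t)\big(1-g(t)\big)=o(1). \tag{14}
$$
Finally, $g(\pi/2)$ is the probability that $\ell$ agrees at two independent points. It equals $\mathbb P(\ell_0=\ell_0')$, which is $o(1)$ by the first two events. By continuity, $g$ eventually takes the value $\frac12$ somewhere in $(0,\pi/2)$. This contradicts (14). ∎
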